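# Controlling FSR in Selective Classification under Arbitrary Shift, with Expert Feedback on Indecisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A selective classifier passes its indecisions to an expert. We show that if the expert's labels are correct and can be seen sequentially before the other decisions are released, then the false selection rate (FSR) can be controlled at level $\alpha$ for every test set, without exchangeability or a model for the shift. A simple stopping rule turns any proposed classification with error fraction $p$ into one with FSR exactly $\min\{p,\alpha\}$. For $\alpha\le 1/2$ and i.i.d. errors, no equally valid rule that keeps or withdraws the proposed labels can save more than $11/\alpha$ indecisions in expectation, at any error rate or sample size. For $m$ i.i.d. test points, a version that is told their distribution remains valid for every test set and loses at most $54\sqrt{m/\alpha}$ true selections against the best rule that is valid under that distribution alone. The order $\sqrt m$ is necessary at every distribution satisfying a regularity condition, whereas a review of fixed size can be forced to lose order $m^{2/3}/(\log m)^{1/3}$. Under identifiable label shift with $n$ calibration points per class, a data-driven version loses $O(\sqrt m+m/\sqrt n)$ against the best rule of a VC class with marginal FSR at most $\alpha$.

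## 1. Introduction

When mistakes are costly, a classifier should be allowed to leave some cases undecided. The reliability of its remaining decisions is measured by the false selection rate, the expected proportion of them that are wrong. Rava et al. (2021) and Zhao and Su (2023) control this rate for black-box models by comparing the test data with labeled calibration data. Their methods are relatives of the procedure of Benjamini and Hochberg (1995) with conformal p-values (Bates et al., 2023; Jin and Candès, 2023).

These guarantees require the calibration data to represent the test data. Zhao and Su ask what can be done when the class proportions change, or when the calibration data are noisy or simulated. Their bound under a change of proportions exceeds $\alpha$ by a factor that depends on the shift. Gazin et al. (2025) obtain level $\alpha$ under label shift by calibrating within classes. Zhao, Zhao, Su and Sun adapt to the test proportions, with an asymptotic guarantee for the global FSR, and leave concept shift and new classes open. Yu, Wei and Jing (2026) give asymptotic control with noisy calibration labels. Each of these results needs a specified relation between the two populations.

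We use a resource that the applications already provide. As Zhao and Su point out, the indecisions go to an expert. The expert's answers are labels from the test set itself, and each costs one indecision. We ask how many additional indecisions are needed to dispense with every assumption on the calibration data.

The closest recent work is the PAC labeling method of Candès, Ilyas and Zrnic (2025). It also treats the data as fixed and queries an expert. It draws a review sample of preset size and bounds the overall labeling error with high probability. For the FSR, we show that fixing the size of the review can cost a polynomial factor.

Our method builds on several older ideas. Bounding the expected defect rate of a lot by inspection is the average outgoing quality problem of Dodge and Romig (1959). Sequential inspection with a linear boundary is due to Anscombe (1946), and Chernoff and Ray (1965) study a Bayes version. Similar stopping rules occur in Monte Carlo testing (Besag and Clifford, 1991; Fischer and Ramdas, 2024). Our identity uses the cyclic argument behind the ballot theorem (Takács, 1967) and the recursion of Lindley (1952). Our optimality proof uses the martingales of Wald (1947). That a random sample size can reach accuracy $\varepsilon$ in expectation with order $1/\varepsilon$ observations is known for Bernoulli factories (Huber, 2016). To our knowledge, the exact FSR identity, its optimality up to an additive constant, and the resulting cost of dropping exchangeability are new.

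Section 2 sets up the problem. Section 3 gives the stopping rule and its optimality. Section 4 treats the oracle situation and Section 5 the data-driven one. Section 6 discusses limitations. Extensions and all proofs are in the appendices.

## 2. Problem Formulation

There are $K\ge2$ classes and $m$ test points $(X_i,Y_i)$. The features $X=(X_i)$ are visible and the labels $Y=(Y_i)$ are hidden. We write $Z$ for all other available information, including $D^{train}$, $D^{cal}$ and the fitted scores $\hat S^1,\dots,\hat S^K$. The target level is $\alpha\in(0,1)$.

A *procedure* uses $Z$, $X$ and its own independent randomness. It may *refer* test points to the expert one at a time, and it sees $Y_i$ when it refers point $i$. Finally it outputs $\hat Y_i\in\{0,1,\dots,K\}$, where $0$ is an indecision. **Every referred point counts as an indecision.** Other points may also be left undecided. With $\mathcal R=\{i:\hat Y_i\ne0\}$, define

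$$
\mathrm{FSP}=\frac{\sum_{i\in\mathcal R}\mathbb I(\hat Y_i\ne Y_i)}{|\mathcal R|\vee1},\qquad \mathrm{TS}=\sum_{i\in\mathcal R}\mathbb I(\hat Y_i=Y_i).
$$

Their expectations are the FSR and the ETS. The marginal FSR (mFSR) is the expected number of wrong decisions divided by $\mathbb E|\mathcal R|$. A procedure is *assumption-free* if

$$
\mathbb E(\mathrm{FSP}\mid Z,X,Y)\le\alpha\quad\text{for every value of }(Z,X,Y).\tag{1}
$$

This covers any shift, any dependence between test points and any corruption of $D^{cal}$.

Feedback is necessary for (1) to be useful. If nothing is referred, averaging (1) over uniformly random labels gives $(1-1/K)\,\mathbb P(\mathcal R\ne\emptyset)\le\alpha$.

Distributional assumptions appear only in statements about power. Whenever the test points are i.i.d., $Z$ is taken to be independent of them. Our contributions are the following.

- We give a rule with FSR exactly $\min\{p,\alpha\}$ for every proposed classification (Theorem 1). For i.i.d. errors and $\alpha\le1/2$, it is optimal up to $11/\alpha$ indecisions among assumption-free rules that keep or withdraw the proposed labels (Theorem 2).
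- For i.i.d. test data, requirement (1) costs $O(\sqrt{m/\alpha})$ true selections at every distribution (Theorem 3). It costs at least order $\sqrt m$ at every regular one (Theorem 4).
- We give a data-driven procedure satisfying (1), with a power bound for every test set (Theorem 5). For threshold rules and i.i.d. data with calibration size $m^{2/3}\le n\le m$, and for $\alpha\le1/4$, its worst-case loss has the best order possible even for procedures that assume exchangeability (Theorem 6).

## 3. The ballot procedure and its optimality

### 3.1 Exact FSR control

A *proposal* is a set of $N$ test points with a tentative label for each. Let $p$ be the unknown fraction of these labels that are wrong.

> **Algorithm 1.** Ballot procedure.
>
> **Input:** A proposal of size $N$ and a level $\alpha$.
> **Output:** Classification of the test data.
>
> 1. Draw a single $U\sim\mathrm{Unif}(0,1)$.
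> 2. Refer the proposed points in uniformly random order. Let $V_t$ be the number of wrong labels among the first $t$, with $V_0=0$.
> 3. Stop at the first $t\in\{0,\dots,N-1\}$ such that
> $$\frac{V_t+U}{t+1}\le\alpha,$$
> and call this time $\tau$. If there is none, set $\tau=N$.
> 4. Release the remaining $N-\tau$ proposed labels. Return an indecision on all other points.

With $1$ in place of $U$, the statistic in step 3 is the usual conformal estimate $\hat Q_t=(V_t+1)/(t+1)$. Algorithm 1 inspects a smaller statistic repeatedly and stops at the first favorable value. No correction for this is needed.

**Theorem 1.** *Fix any proposal with $N\ge1$, any true labels and any level $\alpha>0$. With expectations over the randomness of Algorithm 1, the following hold.*

*(i) $\mathbb E(\mathrm{FSP})=\min\{p,\alpha\}$. Continuing the random referrals until any stopping time $\tau'\ge\tau$ keeps $\mathbb E(\mathrm{FSP})\le\alpha$.*

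*(ii) For $0\le t<N$, $\ \mathbb P(\tau\le t\mid V_t)=\min\{1,\alpha/\hat Q_t\}$.*

*(iii) With $\alpha/0=\infty$,*
$$\mathbb E(\mathrm{TS})\ge N(1-p)\min\{1,\alpha/p\}-3\sqrt{N/\alpha}.$$

*(iv) If $p<\alpha$, then $\mathbb E\tau\le1+1/\{2(\alpha-p)\}$.*

Thus any method becomes assumption-free when it is followed by Algorithm 1. For example, if $\alpha=0.1$ and $p=0.05$, at most 11 points are referred on average, however large $N$ is.

### 3.2 Optimality

An *audit* of a proposal is a procedure that learns whether each referred label is wrong, and finally keeps or withdraws each proposed label. It may choose points in any adaptive order and may keep any subset of the unreferred labels.

**Theorem 2.** *Let $\alpha\le1/2$, $N\ge1$ and $p\in[0,1]$, and suppose the $N$ error indicators are i.i.d. Bernoulli$(p)$. Let $I$ be the number of labels withdrawn by any assumption-free audit, which may be designed for this $N$ and $p$. Then*

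$$\mathbb E\tau\le\mathbb E I+\frac{11}{\alpha}.$$

*At $p=\alpha$ we have $\mathbb E\tau\sim\sqrt{2(1-\alpha)N/(\pi\alpha)}$ as $N\to\infty$, so this is also the asymptotic minimum of $\mathbb E I$.*

One rule with no tuning parameter is therefore optimal at all error rates simultaneously, up to a term that does not grow with $N$. Averaging over $p$ extends the inequality to every mixture of i.i.d. laws.

## 4. Oracle procedure and the cost of dropping exchangeability

Let the test points be i.i.d. from $P$. Write $\mathrm{ETS}^*(P)$ for the supremum of the ETS over all procedures with FSR at most $\alpha$ under $P$ alone. They may know $P$, randomize and use feedback. This benchmark can exceed the power of the threshold oracle of Zhao and Su, because randomizing between two thresholds can help (Heller and Rosset, 2021; Nie and Wu, 2023).

Put $e(x)=1-\max_kP(Y=k\mid X=x)$ and $e_i=e(X_i)$. For a set $R$ of test points let

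$$T_X(R)=\sum_{i\in R}(1-e_i),\qquad F_X(R)=\frac{\sum_{i\in R}e_i}{|R|\vee1}.$$

Let $v_X(a)$ be the maximum of $\mathbb E\{T_X(R)\mid X\}$ over random sets with $\mathbb E\{F_X(R)\mid X\}\le a$. This is a linear program over the $m+1$ initial segments of the points sorted by $e_i$.

The oracle procedure sets $\varepsilon=3\sqrt{\alpha/m}$ and selects nothing if $\varepsilon\ge\alpha$. Otherwise it draws $R$ from a solution for $v_X(\alpha-\varepsilon)$, proposes the Bayes labels on $R$, and runs Algorithm 1 at level $F_X(R)+\varepsilon$.

**Theorem 3.** *For every $P$, $m$ and $\alpha$, the oracle procedure is assumption-free. When the test points are i.i.d. from $P$,*

$$\mathrm{ETS}\ge\mathrm{ETS}^*(P)-54\sqrt{m/\alpha}.$$

For the converse, let $q$ be the quantile function of $e(X_1)$. Define $\Phi(r)=\int_0^rq(u)\,du$, $T(r)=r-\Phi(r)$ and $F(r)=\Phi(r)/r$, with $F(0)=0$. The threshold rule that selects a fraction $r$ of the population has ETS $mT(r)$ and mFSR $F(r)$.

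**Assumption 1.** There are $r^*\in(0,1)$ and $\lambda,\kappa,L>0$ with $F(r^*)=\alpha$ such that:

(a) $T(r)-\lambda\{F(r)-\alpha\}\le T(r^*)-\kappa(r-r^*)^2$ for all $r\in[0,1]$;

(b) $|q(r)-q(r^*)|\le L|r-r^*|$ for all $r\in(0,1]$;

(c) $P\big(0<e(X_1)<\min\{q(r^*),1/2\}\big)>0$.

Condition (a) makes the threshold oracle the strict population optimum. Condition (c) says that some of the points it selects have noisy labels. For example, take $K=2$, $\alpha<1/4$ and $P(Y=1\mid X)$ uniform on $[0,1]$. Then $q(r)=r/2$, and the assumption holds with $r^*=4\alpha$, $\lambda=4-8\alpha$ and $\kappa=1/4$.

**Theorem 4.** *(i) If $P$ satisfies Assumption 1, there are $c>0$ and $m_0$, depending only on $P$ and $\alpha$, such that for $m\ge m_0$ every assumption-free procedure has*

$$\mathrm{ETS}\le mT(r^*)-c\sqrt m\le\mathrm{ETS}^*(P)-c\sqrt m.$$

*(ii) Let $K=2$ and $\alpha<1/2$. Let $P$ have constant features and $P(Y=2)=\alpha$. There is $c>0$, depending only on $\alpha$, such that for large $m$ every assumption-free procedure that refers a nonrandom number of points before its final decision has*

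$$\mathrm{ETS}\le\mathrm{ETS}^*(P)-c\,m^{2/3}/(\log m)^{1/3}.$$

Both bounds apply to procedures that are told $P$. No amount of accurate calibration data can therefore remove these costs.

## 5. The data-driven procedure of FSR control

### 5.1 Data-driven procedure

Let $\mathcal D$ be a class of rules $\delta$ from features to $\{0,\dots,K\}$, fixed after training. The basic example is the class of threshold rules

$$\delta_t(x)=\arg\max_k\hat S^k(x)\cdot\mathbb I\{\max_k\hat S^k(x)\ge t\}.$$

For a law $\mu$ of $(x,y)$, let $c_\mu(\delta)=\mu\{\delta(x)=y\}$ and $w_\mu(\delta)=\mu\{\delta(x)\notin\{0,y\}\}$. Theorem 1(iii) suggests the objective

$$J(c,w)=c\min\{1,\alpha(c+w)/w\},\qquad J(c,0)=c,\qquad J_\mu(\delta)=J\big(c_\mu(\delta),w_\mu(\delta)\big).$$

If $\delta$ has mFSR at most $\alpha$ under $\mu$, then $J_\mu(\delta)=c_\mu(\delta)$. Write

$$\|\mu-\nu\|=\sup_{\delta\in\mathcal D}\max\{|c_\mu(\delta)-c_\nu(\delta)|,\ |w_\mu(\delta)-w_\nu(\delta)|\}.$$

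Let $\mu_m$ be the empirical law of the labeled test set, and let $M$ be the number of distinct vectors $(\delta(X_1),\dots,\delta(X_m))$. Put $\rho_b=\sqrt{\log(4Mm)/(2b)}$, with $\rho_0=\infty$.

> **Algorithm 2.** FSR control with untrusted calibration data.
>
> **Input:** $D^{cal}$, the test features, $\mathcal D$, $\alpha$, and a pilot size $0\le b\le m$.
> **Output:** Classification of the test data.
>
> 1. From $D^{cal}$ and the test features, form any finitely supported guess $\hat\mu$ of the test law.
> 2. Refer a uniformly random set of $b$ test points, and let $\nu_b$ be their empirical law.
> 3. Retain the rules with $J_{\nu_b}(\delta)\ge\max_{\mathcal D}J_{\nu_b}-6\rho_b/\alpha$. If $b=0$, retain all rules.
> 4. Let $\hat\delta$ maximize $J_{\hat\mu}$ among the retained rules.
> 5. Run Algorithm 1 on the labels that $\hat\delta$ assigns to the unreferred points.

**Theorem 5.** *Algorithm 2 is assumption-free. For every $(Z,X,Y)$,*

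$$\mathbb E(\mathrm{TS}\mid Z,X,Y)\ge m\max_{\delta\in\mathcal D}J_{\mu_m}(\delta)-3\sqrt{m/\alpha}-2b-1-\frac{12m}{\alpha}\min\{\|\hat\mu-\mu_m\|,\rho_b\}.$$

The first term is at least the largest number of true selections made by a rule in $\mathcal D$ whose realized FSP is at most $\alpha$. For threshold rules, $M\le m+1$. With fixed $\alpha$ and $b=\lceil\sqrt m\rceil$, the loss against the best threshold in hindsight is therefore $O(m^{3/4}\sqrt{\log m})$, even when the calibration data are useless.

### 5.2 Power under equal and different class proportions

Suppose that the families of sets $\{(x,y):\delta(x)=y\}$ and $\{(x,y):\delta(x)\notin\{0,y\}\}$ have VC dimension at most $d$, with the usual measurability. Let

$$\mathrm{ETS}_{\mathcal D}(P)=m\sup\{c_P(\delta):\delta\in\mathcal D,\ w_P(\delta)\le\alpha(c_P(\delta)+w_P(\delta))\}.$$

**Corollary 5.1.** *Let the test points be i.i.d. from $P$, and let $b\le\lceil\sqrt m\rceil$. Algorithm 2 satisfies*

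$$\mathrm{ETS}\ge\mathrm{ETS}_{\mathcal D}(P)-C(\sqrt m+m/\sqrt n)$$

*in each of the following cases.*

*(i) $D^{cal}$ consists of $n$ i.i.d. points from $P$, and $\hat\mu$ is its empirical law. Here $C$ depends only on $\alpha$ and $d$.*

*(ii) $P=\sum_k\pi_kP_k$, where $P_k$ is the law of $(x,y)$ given $y=k$ and $\pi$ is unknown. $D^{cal}$ contains i.i.d. samples of fixed sizes at least $n$ from each $P_k$, with empirical laws $\hat P_k$. The matrix $\Gamma_{jk}=P_k(\arg\max_l\hat S^l=j)$ has smallest singular value $s_0>0$. The guess is $\hat\mu=\sum_k\hat\pi_k\hat P_k$, where $\hat\pi$ minimizes $|\hat\Gamma\pi'-\hat u|_2$ over the simplex, $\hat\Gamma$ is the empirical version of $\Gamma$, and $\hat u$ lists the frequencies of the predicted test labels. Here $C$ depends only on $\alpha,d,K$ and $s_0$.*

The estimator in (ii) is a constrained form of that of Lipton, Wang and Smola (2018). If either model is wrong, the FSR is still at most $\alpha$.

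*Remark.* Let $\mathcal D$ consist of the threshold rules for all reweighted scores $u_k\hat S^k/\sum_lu_l\hat S^l$. Then $d$ is bounded in terms of $K$. If $\hat S$ is the exact posterior under some positive class proportions, this class contains the threshold rules for the exact posterior under every label shift.

**Theorem 6.** *Let $K=2$, $\alpha\le1/4$ and $m^{2/3}\le n\le m$, with $m$ large enough. There is a score for which the following holds, with $\mathcal D$ its threshold rules. Suppose a procedure, with or without feedback, has FSR at most $\alpha$ whenever the $n$ calibration points and the $m$ test points are i.i.d. from a common law. Then for some such law $P$,*

$$\mathrm{ETS}\le\mathrm{ETS}_{\mathcal D}(P)-c\,m/\sqrt n,$$

*where $c>0$ depends only on $\alpha$.*

In this range $\sqrt m\le m/\sqrt n$, so Theorem 6 matches Corollary 5.1(i). Assuming exchangeability does not improve the worst-case order of the loss.

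## 6. Discussions

With sequential feedback, calibration data need only suggest a good selection. Validity can come from the indecisions, at an additional cost of order $\sqrt m$.

There are three limitations. First, the expert must answer before the other decisions are released, and errors are measured against the expert's labels. We do not solve the label-shift problem without feedback. Second, the FSR is an expectation. When $p>\alpha$, Algorithm 1 sometimes releases a set whose FSP exceeds $\alpha$, and compensates by sometimes releasing nothing. Theorem 1(i) allows further review to be added when this is unacceptable. Third, we obtain a sharp constant only for audits with i.i.d. errors. The best constant in Theorem 4(i) remains open.

## Appendix A. Connection with set-valued and class-wise control

**Set-valued predictions.** Theorems 1 and 2 use only error indicators. They therefore apply to prediction sets, with non-coverage as the error and the false coverage rate in place of the FSR.

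**Bounded losses.** If the losses lie in $[0,1]$, let $V_t$ be their running sum. The expected average loss of the released points is still at most $\alpha$. This follows from (2) below, Lemma B.1 and the inequality $\ell\min\{1,H\}\le\min\{\ell,H\}$.

**Several groups.** Given any subsets of the proposal, such as the predicted classes and the whole proposal, use one random order. Apply step 3 of Algorithm 1 to the order induced on each subset, and stop when every subset has crossed its boundary or been exhausted. The FSR is then at most $\alpha$ on each subset. Indeed, the first equality in (2) applies to the last point of each subset, and that point is released only if the subset's own rule stopped before reaching it.

## Appendix B. Proofs

The *transcript* consists of $Z$, $X$, the procedure's randomness and the revealed labels. For i.i.d. test points, given the transcript, the unreferred labels are independent with their original conditional laws. This holds because each referral depends only on labels already seen. The constants $c,C>0$ may change from line to line.

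### Proof of Theorem 1

**Lemma B.1.** *Let $\ell_1,\dots,\ell_N\in[0,1]$, with indices taken modulo $N$, and set*

$$H_i=\max_{0\le t<N}\Big\{\alpha(t+1)-\sum_{s=1}^t\ell_{i+s}\Big\}.$$

*Then $\sum_i\min\{\ell_i,H_i\}=\min\{\sum_i\ell_i,\ \alpha N\}$.*

*Proof.* If $\sum_i\ell_i<\alpha N$, the choice $t=N-1$ gives $H_i>\ell_i$, and the claim follows.

Otherwise, replacing $t$ by $t+N$ does not increase the expression in braces. The maximum may then be taken over all $t\ge0$. Separating $t=0$ from $t\ge1$ gives

$$H_i=\alpha+(H_{i+1}-\ell_{i+1})_+=\alpha+H_{i+1}-\min\{\ell_{i+1},H_{i+1}\}.$$

Summing over $i$ proves the claim. ∎

**(i)** Let $\ell_1,\dots,\ell_N$ be the error indicators in the random order. At a stopping time smaller than $N$, the last point of the order is uniform among the remaining points. Also, $\tau<N$ if and only if $U\le H_N$. Since the law of the order is invariant under rotation,

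$$
\mathbb E(\mathrm{FSP})=\mathbb E\{\ell_N\mathbb I(\tau<N)\}=\mathbb E\Big[\frac1N\sum_i\ell_i\min\{1,H_i\}\Big].\tag{2}
$$

For binary $\ell_i$, the summand equals $\min\{\ell_i,H_i\}$, because $H_i\ge\alpha>0$. Lemma B.1 gives the identity. The first equality in (2) also holds for $\tau'$, and $\{\tau'<N\}\subseteq\{\tau<N\}$.

**(ii)** Given $V_t=v$, the first $t$ indicators are a uniform arrangement of $v$ ones. Apply (2) and (i) to a proposal of size $t+1$ with $v+1$ errors, and condition on its last point being an error. This gives

$$\frac{v+1}{t+1}\,\mathbb P(\tau\le t\mid V_t=v)=\min\Big\{\frac{v+1}{t+1},\alpha\Big\}.$$

The same formula holds if we also condition on $\ell_{t+1}$.

**(iii)** We may assume $p<1$. Put $g(x)=\min\{1,\alpha/x\}$. The point in position $t+1$ is released exactly when $\tau\le t$, so

$$\mathbb E(\mathrm{TS})=(1-p)\sum_{t=0}^{N-1}\mathbb E\{g(\hat Q_t)\mid\ell_{t+1}=0\}.$$

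Given $\ell_{t+1}=0$, the count $V_t$ is hypergeometric. For $t\ge1$ its mean is $tpN/(N-1)\le(t+1)p$, and its variance is at most its mean. Hence, for every $t<N$,

$$\mathbb E\{(\hat Q_t-p)_+\mid\ell_{t+1}=0\}\le\frac1{t+1}+\frac12\sqrt{\frac p{t+1}}.$$

The function $g$ is nonincreasing and has Lipschitz constant $\alpha/(p\vee\alpha)^2$ on $[p,\infty)$. With $u=\alpha(t+1)$, it follows that

$$g(p)-\mathbb E\{g(\hat Q_t)\mid\ell_{t+1}=0\}\le\min\Big\{1,\frac1u+\frac1{2\sqrt u}\Big\}\le\frac3{2\sqrt u}.$$

These bounds sum to at most $3\sqrt{N/\alpha}$.

**(iv)** Condition on $U$ and put $\sigma=\tau\wedge(N-1)$. The process $(V_t-pt)/(N-t)$, $t<N$, is a martingale with mean zero. If $\sigma\ge1$, the rule did not stop at $\sigma-1$, so $V_\sigma\ge\alpha\sigma-U$. This inequality is trivial when $\sigma=0$. Therefore

$$0\ge\mathbb E\Big[\frac{(\alpha-p)\sigma-U}{N-\sigma}\,\Big|\,U\Big]\ge\{(\alpha-p)\mathbb E(\sigma\mid U)-U\}\;\mathbb E\Big[\frac1{N-\sigma}\,\Big|\,U\Big].$$

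The second step holds because increasing functions of $\sigma$ have nonnegative covariance. Thus $\mathbb E\sigma\le1/\{2(\alpha-p)\}$, and $\tau\le\sigma+1$. ∎

### Proof of Theorem 2

Both expectations are polynomials in $p$, so we may assume $0<p<1$.

**Step 1: a constraint on every audit.** Once the competing audit has made its final decision, reveal the withdrawn points not yet seen. Then reveal the kept points in uniformly random order. The resulting indicators $\ell_1,\dots,\ell_N$ are i.i.d. Bernoulli$(p)$ and independent of the auxiliary randomness. Moreover, $I$ is a stopping time for the filtration generated by them and that randomness. Write $V_t$ for their partial sums.

By (1), $\mathbb P(\ell_N=1,\ I<N\mid V_N=v+1)\le\alpha$. The indicator $\ell_N$ is independent of $(V_{N-1},\mathbb I(I<N))$, and

$$\mathbb P(V_N=v+1)=\frac{Np}{v+1}\,\mathbb P(V_{N-1}=v).$$

Consequently

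$$
\mathbb P(I=N\mid V_{N-1}=v)\ge\Big(1-\frac{\alpha N}{v+1}\Big)_+.\tag{3}
$$

By Theorem 1(ii), Algorithm 1 attains equality for every $v$.

**Step 2: an identity for the cost.** If $p\ne\alpha$, let $\gamma$ be the nonzero solution of $\mathbb E e^{\gamma(\ell_1-\alpha)}=1$. It exists by convexity and has the sign of $\alpha-p$. Define

$$\varphi(y)=\frac{e^{\gamma y}-1-\gamma y}{\gamma(\alpha-p)}\quad(p\ne\alpha),\qquad\varphi(y)=\frac{y^2}{\alpha(1-\alpha)}\quad(p=\alpha).$$

In both cases $\varphi\ge0$, and $\mathbb E\varphi(y+\ell_1-\alpha)=\varphi(y)+1$ for all $y$. Taking $y=0$ shows that $\varphi(1-\alpha)\le1/p$.

Let $y_t=y_0+V_t-\alpha t$, where $y_0=-\alpha$ if $p<\alpha$ and $y_0=1$ otherwise. Optional stopping of $\varphi(y_t)-t$ at $I\wedge(N-1)$ gives

$$\mathbb E I+\varphi(y_0)=\mathbb E\{\varphi(y_I);\,I<N\}+\mathbb E\{1+\varphi(y_{N-1});\,I=N\}.$$

The first term on the right is nonnegative. By (3), the second is smallest for Algorithm 1. Applying the identity to both audits yields

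$$
\mathbb E\tau-\mathbb E I\le\mathbb E\{\varphi(y_\tau);\,\tau<N\}.\tag{4}
$$

**Step 3: the boundary term.** On $\{\tau<N\}$ we have $-1<V_\tau-\alpha\tau<\alpha$. Note that $(1+\alpha)/(1-\alpha)\le3$, and that $(e^u-1-u)/u^2=\int_0^1(1-s)e^{us}ds$ increases in $u$.

If $p\ge\alpha$, then $0<y_\tau<1+\alpha$. On the positive half-line $\varphi$ increases and $\varphi(y)/y^2$ does not. Hence $\varphi(y_\tau)\le\varphi(1+\alpha)\le9\varphi(1-\alpha)\le9/\alpha$.

If $p<\alpha$, then $-(1+\alpha)<y_\tau<0$. Now $\varphi(y)/y^2$ increases, which gives $\varphi(y_\tau)\le9/p$. Also $\varphi(y_\tau)\le|y_\tau|/(\alpha-p)\le1.5/(\alpha-p)$. The smaller of these two bounds is at most $10.5/\alpha$. With (4), this proves the inequality.

**Step 4: the case $p=\alpha$.** By Theorem 1(ii), $\mathbb E\tau=\sum_{t<N}\mathbb E(1-\alpha/\hat Q_t)_+$. The variables $\sqrt t\,(1-\alpha/\hat Q_t)_+$ are bounded in $L^2$. They converge in law to $\sqrt{(1-\alpha)/\alpha}$ times the positive part of a standard normal variable. The $t$-th summand is therefore asymptotic to $\sqrt{(1-\alpha)/(2\pi\alpha t)}$, and summation completes the proof. ∎

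### Proof of Theorem 3

**Lemma B.2.** *Suppose the errors in a proposal are independent with average probability $a$, and let $0<\varepsilon\le1$. Algorithm 1 at level $\beta=a+\varepsilon$ withdraws at most $9/\varepsilon$ correct labels in expectation.*

*Proof.* The realized error fraction $p$ has mean $a$ and variance at most $a/N$. Condition on the errors. If $p\le a+\varepsilon/2$, Theorem 1(iv) bounds the expected loss by $2/\varepsilon$. Otherwise, Theorem 1(iii) bounds it by $N(p-\beta)_+/\beta+3\sqrt{N/\beta}$.

The inequality $(x-\varepsilon)_+\le x^2/(4\varepsilon)$ and Markov's inequality give

$$\mathbb E(p-\beta)_+\le\frac a{4N\varepsilon},\qquad\mathbb P(p>a+\varepsilon/2)\le\frac2\varepsilon\sqrt{\frac aN}.$$

The total is at most $(2+1/4+6)/\varepsilon$. ∎

**Lemma B.3.** *Let $G$ be a random continuous convex function on $[0,\infty)$ with $\operatorname{Var}G(\lambda)\le s^2$ for all $\lambda$, where $s>0$. If $\bar G=\mathbb EG$ is continuous and tends to infinity, then $\mathbb E\inf G\ge\inf\bar G-32s$.*

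*Proof.* Normalize so that $\inf\bar G=0$. By convexity, we can cover $[0,\infty)$ by compact intervals, at most two for each $j\ge1$, on which $(j-1)^2s\le\bar G\le j^2s$.

Take such an interval $[a,a']$, with midpoint $z$. For $\lambda$ in it, convexity gives

$$G(\lambda)\ge2G(z)-G(2z-\lambda)\ge2G(z)-\max\{G(a),G(a')\}\ge\{(j-2)^2-2\}s-\Xi,$$

where $\Xi=2|G-\bar G|(z)+|G-\bar G|(a)+|G-\bar G|(a')$. We have $\mathbb E\Xi^2\le16s^2$. Thus $\mathbb E\{\Xi-(j-2)^2s\}_+$ is at most $4s$ for $j\le2$, and at most $4s/(j-2)^2$ for $j\ge3$. Summing over the intervals gives

$$-\mathbb E\inf G\le2s+2(8+4\pi^2/6)s\le32s.\qquad∎$$

We now prove the theorem. If $\varepsilon\ge\alpha$, then $m\le3\sqrt{m/\alpha}$ and there is nothing to show. Assume $\varepsilon<\alpha$.

**Validity.** For any data, Theorem 1(i) bounds the conditional FSR by $\mathbb E\{F_X(R)\mid X\}+\varepsilon\le\alpha$.

**Power.** Mixing with the empty set shows that $v_X(\alpha-\varepsilon)\ge(1-\varepsilon/\alpha)v_X(\alpha)$. Lemma B.2, applied given $X$ and $R$, then yields

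$$
\mathrm{ETS}\ge\mathbb Ev_X(\alpha)-\frac{m\varepsilon}\alpha-\frac9\varepsilon=\mathbb Ev_X(\alpha)-6\sqrt{m/\alpha}.\tag{5}
$$

Define $g(\lambda)=\max_R\{T_X(R)-\lambda F_X(R)\}$ and $G(\lambda)=\lambda\alpha+g(\lambda)$. Linear programming duality gives $v_X(\alpha)=\inf_{\lambda\ge0}G(\lambda)$.

For any procedure, conditioning on the transcript shows that $\mathrm{ETS}\le\mathbb ET_X(\mathcal R)$ and $\mathrm{FSR}\ge\mathbb EF_X(\mathcal R)$. Hence $\mathrm{ETS}^*(P)\le\inf_\lambda\mathbb EG(\lambda)$.

Fix $\lambda$, and let $g^{(i)}$ be the maximum defining $g$, restricted to sets that exclude $i$. We claim that $0\le g-g^{(i)}\le3$. It suffices to consider an optimal set $R$ that contains $i$. If $|R|=1$, then $g\le1$ and $g^{(i)}\ge0$. If $|R|=k\ge2$, then $g\ge0$ implies $\lambda F_X(R)\le k$. Deleting $i$ lowers $T_X$ by at most $1$ and raises $\lambda F_X$ by at most $\lambda F_X(R)/(k-1)\le2$. This proves the claim.

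Changing one $X_i$ therefore changes $G(\lambda)$ by at most $3$. The bounded-differences form of the Efron–Stein inequality gives $\operatorname{Var}G(\lambda)\le9m/4$ (Boucheron, Lugosi and Massart, 2013, Chapter 3). Also, $G$ is convex and $1$-Lipschitz, and $G(\lambda)\ge\lambda\alpha$. Lemma B.3 gives $\mathbb Ev_X(\alpha)\ge\mathrm{ETS}^*(P)-48\sqrt m$. Together with (5), this proves the theorem. ∎

### Proof of Theorem 4

**Part (i).** Write $T^*=T(r^*)$. The threshold rule at $r^*$, with independent randomization at ties, has ETS $mT^*$ and FSR $\alpha\,\mathbb P(\mathcal R\ne\emptyset)$. This proves the second inequality. Below, constants depend only on $P$ and $\alpha$.

*Step 1: a nearly optimal procedure refers few confident points.* By Assumption 1(c), for some $c_0>0$ the set

$$B=\{x:c_0\le e(x)\le\min\{q(r^*),1/2\}-c_0\}$$

has probability $\pi_B>0$. For $i\in\mathcal R$, let $e_i'\ge e_i$ be the error probability of the label $\hat Y_i$ under $P(\cdot\mid X_i)$. Put

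$$r=\frac{|\mathcal R|}m,\qquad a=\frac1m\sum_{i\in\mathcal R}e_i',\qquad W=\frac ar-\alpha,$$

with $a/r=0$ when $r=0$. Let $m\omega$ count the points in $B$ that do not receive their Bayes label, including indecisions. These variables are functions of the transcript. Under $P$, $\mathrm{ETS}=m\mathbb E(r-a)$ and $\mathrm{FSR}=\alpha+\mathbb EW$.

Let $\zeta$ be the Kolmogorov distance between the empirical and true laws of $e(X_1)$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $\mathbb E\zeta^2\le C/m$. Define

$$\Delta(u)=\frac1m\sum_i(u-e_i)_+-\mathbb E(u-e_1)_+.$$

Then $\Delta(0)=0$, $\mathbb E\Delta(u)=0$, and $\Delta$ is $\zeta$-Lipschitz. For $r>0$ we have $\Phi(r)=rq(r)-\mathbb E(q(r)-e_1)_+$, where the expectation is over $e_1$ with $r$ held fixed. Hence

$$
\beta:=a-\Phi(r)+\Delta(q(r))\ge\frac1m\sum_{i\notin\mathcal R}(q(r)-e_i)_++\frac1m\sum_{i\in\mathcal R}(e_i'-e_i).\tag{6}
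$$

In particular, $0\le\beta\le2$.

Let $r_0=\min\{r^*/2,\kappa(r^*)^2/2\}$. Set $\Pi=(r-r^*)^2+\beta$ if $r\ge r_0$, and $\Pi=1$ otherwise. We claim that

$$
r-a-\lambda W\le T^*+(1+\lambda/r^*)\Delta(q(r^*))+C\zeta^2-c\Pi.\tag{7}
$$

For $r\ge r_0$, the left side equals

$$T(r)-\lambda\{F(r)-\alpha\}-(1+\lambda/r)\{\beta-\Delta(q(r))\}.$$

By Assumption 1(a) and (b), this is at most

$$T^*-\kappa(r-r^*)^2-\beta+(1+\lambda/r^*)\Delta(q(r^*))+C\zeta|r-r^*|,$$

and Young's inequality gives (7).

For $r<r_0$, the left side is at most $r_0+\lambda\alpha\le T^*-\kappa(r^*)^2/2$, by (a) at $r=0$. Since $(1+\lambda/r^*)|\Delta(q(r^*))|\le\kappa(r^*)^2/4+C\zeta^2$, (7) holds in this case too.

We also have

$$
W^2\le C(\Pi+\zeta^2),\qquad\omega\le C\Pi.\tag{8}
$$

Both are trivial for $r<r_0$. For $r\ge r_0$, the first follows from $|W|\le|F(r)-F(r^*)|+(\beta+\zeta)/r_0$, because $F$ is Lipschitz on $[r_0,1]$. The second is trivial if $|r-r^*|>c_0/(2L)$. Otherwise, each point counted by $m\omega$ contributes at least $c_0/(2m)$ to (6). Here we use that a non-Bayes label has $e_i'\ge1-e_i$.

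Set $\eta=T^*-\mathrm{ETS}/m+C_1/m$, with $C_1$ large enough. Take expectations in (7), and use $\mathbb EW\le0$ and (8). This gives

$$
\eta\ge1/m,\qquad|\mathbb EW|+\mathbb EW^2+\mathbb E\omega\le C\eta.\tag{9}
$$

It remains to show that $\eta\ge c/\sqrt m$. We may assume $\eta\le1/\sqrt m$.

*Step 2: change of measure.* Let $\theta=1/\sqrt m$. Define a new test law as follows. On $B$, lower the probability of the Bayes label by $\theta$ and multiply the other label probabilities by $1+\theta/e(x)$. Leave everything else unchanged, including the law of $Z$.

Let $f_0$ and $f_\theta$ be the densities of the transcript under the two laws. Each referral in $B$ contributes at most $C\theta^2$ to their Kullback–Leibler divergence, and there are at most $m\omega$ such referrals. The chain rule and (9) give

$$\mathsf h^2:=\int(\sqrt{f_\theta}-\sqrt{f_0})^2\le\mathrm{KL}(f_0,f_\theta)\le C\theta^2m\,\mathbb E\omega\le C\eta.$$

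Write $f_\theta-f_0=2\sqrt{f_0}(\sqrt{f_\theta}-\sqrt{f_0})+(\sqrt{f_\theta}-\sqrt{f_0})^2$. Since $|W|\le1$,

$$|\mathbb E_\theta W|\le|\mathbb EW|+2\mathsf h\sqrt{\mathbb EW^2}+\mathsf h^2\le C\eta.$$

Under the new law, a selected point in $B$ with the original Bayes label has its error probability raised by $\theta$. Any other selected point in $B$ has it lowered by at most $\theta$. The new FSR is therefore $\alpha+\mathbb E_\theta W+\theta\,\mathbb E_\theta\Psi$, where $|\Psi|\le1$.

Let $\hat\pi_B$ be the fraction of test points in $B$. On the event $\{\hat\pi_B-2\omega\ge\pi_B/2\}$, we have $\Psi\ge\pi_B/2$. By (9) and Chebyshev's and Markov's inequalities, this event fails with probability at most $C\eta$ under $f_0$. It therefore fails with probability at most $C\sqrt\eta$ under $f_\theta$. For large $m$, we obtain $\mathbb E_\theta\Psi\ge\pi_B/4$.

Validity under the new law now requires $\pi_B/(4\sqrt m)\le C\eta$. This proves (i).

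**Part (ii).** Here $\mathrm{ETS}^*(P)=(1-\alpha)m$. Let $b$ be the number of referrals and let $z=\mathbb P(\mathcal R=\emptyset)$. Then $\mathrm{ETS}\le(1-\alpha)(m-b)(1-z)$, so the loss is at least $(1-\alpha)\max\{b,mz\}$.

Put $k=\log m>1$ and $\theta=(1/2-\alpha)/\sqrt{k(b+1)}$. Change $P(Y=2)$ to $\alpha+\theta\le1/2$. Every selected label now has error probability at least $\alpha+\theta$. Validity therefore forces $\mathbb P_\theta(\mathcal R=\emptyset)\ge\theta/(\alpha+\theta)\ge\theta$.

The likelihood ratio of the transcript is

$$\Lambda=\prod_{j=1}^b\Big\{1+\frac{\theta(\ell_j-\alpha)}{\alpha(1-\alpha)}\Big\},$$

where $\ell_j$ indicates that the $j$-th referred label is $2$. By $1+x\le e^x$ and Hoeffding's lemma, $(\mathbb E\Lambda^k)^{1/k}\le\exp(Cbk\theta^2)\le C$. Hölder's inequality gives

$$\theta\le Cz^{1-1/k}\le Ce\max\{z,1/m\}.$$

Since $b\le m$, we have $m\theta\to\infty$ uniformly in $b$. Hence $z\ge c\theta$ for large $m$. The loss is at least

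$$c\max\Big\{b,\ \frac m{\sqrt{(b+1)\log m}}\Big\}\ge\frac{c'\,m^{2/3}}{(\log m)^{1/3}}.\qquad∎$$

### Proof of Theorem 5

Validity follows from Theorem 1(i), conditionally on the pilot sample.

The function $J$ is continuous and homogeneous of degree one. It equals $c$ when $w\le\alpha(c+w)$. Elsewhere it equals $\alpha c+\alpha c^2/w$, with $c/w<(1-\alpha)/\alpha$. Hence $0\le\partial_cJ\le2$ and $-1/\alpha\le\partial_wJ\le0$, and

$$
|J_\mu(\delta)-J_\nu(\delta)|\le3\|\mu-\nu\|/\alpha.\tag{10}
$$

Let $\delta^*$ maximize $J_{\mu_m}$. For $b\ge1$, Hoeffding's (1963) inequality for sampling without replacement gives

$$\mathbb P(\|\nu_b-\mu_m\|>\rho_b)\le4Me^{-2b\rho_b^2}=1/m.$$

Outside this event, (10) shows that $\delta^*$ is retained. It also shows that every retained rule has $J_{\mu_m}(\delta)\ge J_{\mu_m}(\delta^*)-12\rho_b/\alpha$. Both statements are trivial for $b=0$.

Whenever $\delta^*$ is retained, the choice of $\hat\delta$ and (10) give

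$$J_{\mu_m}(\hat\delta)\ge J_{\mu_m}(\delta^*)-6\|\hat\mu-\mu_m\|/\alpha.$$

The exceptional event lowers $\mathbb E\{mJ_{\mu_m}(\hat\delta)\}$ by at most $1$. Removing the pilot points lowers the number of correct proposed labels by at most $b$ and does not raise the number of wrong ones. It therefore lowers $J$ of these counts by at most $2b$. Theorem 1(iii) completes the proof. ∎

### Proof of Corollary 5.1

For a class of sets of VC dimension at most $d\ge1$, the expected uniform deviation of the empirical law of $n$ i.i.d. points is at most $C\sqrt{d/n}$ (Boucheron, Lugosi and Massart, 2013, Chapter 13). By Theorem 5 and (10), it suffices to show that

$$\mathbb E\|\hat\mu-P\|\le C(n^{-1/2}+m^{-1/2}).$$

This is immediate in case (i). In case (ii), the definition of $\hat\pi$ and the triangle inequality give

$$s_0|\hat\pi-\pi|_2\le|\Gamma(\hat\pi-\pi)|_2\le2\|\hat\Gamma-\Gamma\|_{\rm op}+2|\hat u-\Gamma\pi|_2.$$

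The right side has expectation at most $2\sqrt{K/n}+2/\sqrt m$. Finally, $\|\hat\mu-P\|\le|\hat\pi-\pi|_1+\sum_k\|\hat P_k-P_k\|$. ∎

### Proof of Theorem 6

Let $\varepsilon=c_1/\sqrt n$, where $c_1\le\min\{1/20,\alpha/2\}$ is chosen below. The feature takes the values $1$ and $2$ with probabilities $1-\varepsilon$ and $\varepsilon$. The score predicts class $1$ at both values and is higher at $x=1$.

Under both $P^0$ and $P^1$, the label at $x=2$ is uniform. At $x=1$, class $2$ has probability $\alpha$ under $P^0$ and $\alpha-\theta$ under $P^1$, where

$$\theta=\varepsilon(1/2-\alpha)/(1-\varepsilon)\le\varepsilon.$$

Selecting only $x=1$ has mFSR $\alpha$ under $P^0$. Selecting everything has mFSR $\alpha$ under $P^1$.

Let $\mathcal L_j=\mathrm{ETS}_{\mathcal D}(P^j)-\mathrm{ETS}$ under $P^j$. Let $u$ count the unselected points with $x=1$, let $s$ count the selected points with $x=2$, and let $N_2$ count all points with $x=2$. Then

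$$\mathcal L_0\ge(1-\alpha)\mathbb E_0u-\tfrac12\mathbb E_0s,\qquad\mathcal L_1\ge\tfrac12\mathbb E_1(N_2-s).$$

Validity under $P^0$ gives $\alpha\ge\alpha\,\mathbb P_0(\mathcal R\ne\emptyset)+(1/2-\alpha)\mathbb E_0s/m$. Since $\alpha\le1/4$, we get $\mathbb P_0(\mathcal R=\emptyset)\ge\mathbb E_0s/m$. Chebyshev's inequality gives $\mathbb P(N_2>m/10)\le20/m$. Therefore

$$
\mathbb E_0u\ge0.9(\mathbb E_0s-20),\qquad\mathcal L_0\ge\tfrac16\mathbb E_0u-10.\tag{11}
$$

Suppose that $\mathcal L_0\le c_2m\varepsilon$, where $c_2\le1$. Since $m\varepsilon\le m/\sqrt n\le n$, (11) gives $\mathbb E_0u\le Cn$. Only calibration points and referrals at $x=1$ distinguish the two laws. The Kullback–Leibler divergence between the transcripts is thus at most

$$C\theta^2(n+\mathbb E_0u)\le Cc_1^2.$$

Choose $c_1$ so that, by Pinsker's inequality, their total variation distance is at most $1/4$.

We have $m\varepsilon\ge c_1\sqrt m\to\infty$. For small $c_2$ and large $m$, (11) and Markov's inequality give $\mathbb P_0(s\ge m\varepsilon/4)\le1/4$. Hence $\mathbb P_1(s\ge m\varepsilon/4)\le1/2$. Also, $\mathbb P(N_2\ge m\varepsilon/2)\ge3/4$ for large $m$. Under $P^1$, it follows that $N_2-s\ge m\varepsilon/4$ with probability at least $1/4$, so $\mathcal L_1\ge m\varepsilon/32$.

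In either case, $\max\{\mathcal L_0,\mathcal L_1\}\ge cm/\sqrt n$. ∎
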